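# An additive approximation scheme for the multiple knapsack problem with few item sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple knapsack problem (MKP) with $d$ distinct item sizes, arbitrary profits, and any number of bins with arbitrary capacities. Solving it exactly is W[1]-hard in $d$. For items and bins listed individually, we give a deterministic algorithm with running time $2^{O(d^2\log^3(d/\epsilon))}\,poly(|I|)$ that selects items of profit at least $OPT-\epsilon p_{\max}$. It assigns them to the bins so that the overload, *summed over all bins*, is at most $\epsilon s_{\max}$. Here $p_{\max}$ and $s_{\max}$ are the largest profit and size of a single item. At most $d$ bins are overloaded. The same items can also be packed without overload, using one additional bin whose capacity is an $\epsilon$-fraction of the largest capacity. The main tool is an algorithm that chooses one vector from each of many sets so as to approximate a target sum. For item multiplicities written in binary, we show that exact packing is NP-hard already for $d=3$, and that packing with small overload in fewer than $\lfloor (d-1)/2\rfloor$ bins is NP-hard for every $d\ge 3$.

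## 1 Introduction

An instance $I$ of the multiple knapsack problem (MKP) consists of a set $\mathcal A$ of $n$ items and a set $\mathcal B$ of $m$ bins. Every item has a positive rational size and profit, and bin $j$ has a rational capacity $c_j$. We look for a most profitable set of items that fits into the bins, and write $OPT$ for its profit. Let $s_{\max}$, $p_{\max}$ and $c_{\max}$ be the largest size, profit and capacity, and let $d$ be the number of distinct item sizes. Items and bins are listed individually unless stated otherwise. One source of instances with many different capacities is scheduling around fixed jobs, where each idle interval is a bin [5, 23].

The *overload* of a bin is the amount by which its load exceeds its capacity, or zero if it does not. We ask how little overload suffices to obtain essentially the optimum profit in time $f(d,\epsilon)\,poly(|I|)$. Throughout, the degree of $poly$ is an absolute constant and logarithms are binary.

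**Results.** Chekuri and Khanna [4] gave a polynomial time approximation scheme for MKP, and Jansen [12] reduced the running time to $2^{O((1/\epsilon)\log^4(1/\epsilon))}+poly(n)$. Jansen's paper contains two additive results. With $d$ item sizes and different capacities, the configuration LP can be rounded using $O(\log^2 d)$ additional bins of capacity $c_{\max}$. A single additional bin suffices if time exponential in the number of bins is allowed. The paper also considers the conjecture that the LP can always be rounded with a constant number of additional bins. This has since been disproved, even for identical bins [21].

For identical bins, Jansen and Solis-Oba [16] showed how to pack with one additional bin in time $2^{2^{O(d)}}poly(|I|)$. Exact bin packing is now known to be fixed-parameter tractable in $d$ [18], with the same doubly exponential bound [14] and a matching conditional lower bound [13, 14].

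Different capacities make the problem harder. By results of Koutecký and Zink [19], deciding whether all items fit is W[1]-hard in $d$, even for polynomially bounded integer data. With multiplicities in binary it is NP-hard for $d=6$. MKP can be solved in time $n^{O(d)}poly(|I|)$ by dynamic programming. For integer sizes it can be solved in time $s_{\max}^{O(d)}poly(|I|)$ by an algorithm of Jansen, Ohnesorge and Schumacher [15], who build on Rohwedder [22]. Rounding the sizes does not remove these dependencies, because the rounding errors of $n$ items add up. The additive scheme of Buchem et al. [3] allows any number of sizes, but has an error of $\epsilon s_{\max}$ in *every* bin.

Our main result is that the hardness disappears once the whole packing may be off by a small fraction of one item.

**Theorem 1.1** *Let $0<\epsilon\le 1/2$. Given an instance of MKP with $d$ distinct item sizes, one can compute in time $2^{O(d^2\log^3(d/\epsilon))}\,poly(|I|)$ a set $\mathcal A'\subseteq\mathcal A$ of profit at least $OPT-\epsilon p_{\max}$, together with*

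*(a) an assignment of $\mathcal A'$ to $\mathcal B$ with at most $d$ overloaded bins and total overload at most $\epsilon s_{\max}$, and*

*(b) a packing of $\mathcal A'$, without overload, into $\mathcal B$ and one additional bin of capacity $\epsilon c_{\max}$.*

With unit profits, $\mathcal A'$ contains all items whenever they fit into $\mathcal B$. So, at the price of time exponential in $d$, part (b) replaces the $O(\log^2 d)$ additional bins of [12] by a fraction of one bin, for any number of bins.

Theorem 1.1 follows from a result on vectors. A *selection* from sets $X_1,\dots,X_N$ is a tuple $(x_j)$ with $x_j\in X_j$. The sets may be huge, and we access them through a *box oracle*. It takes an index $j$, a product of closed or half-open intervals, and a linear function. It returns a maximizer among the vectors of $X_j$ in that box, or reports that there is none. We write $\|\cdot\|$ for the maximum norm.

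**Theorem 1.2** *Let $X_1,\dots,X_N\subset\mathbb Q^r$ be finite sets of $\|\cdot\|$-diameter at most $1$, given by a box oracle. Let $t\in\mathbb Q^r$ and $0<\epsilon\le1/2$, and let $\varphi$ bound the encoding lengths of all these vectors and of $\epsilon$. There is a deterministic algorithm with $2^{O(r^2\log^3(r/\epsilon))}poly(N,\varphi)$ steps and oracle calls that either finds a selection with $\|\sum_j x_j-t\|\le\epsilon$ or correctly reports that $t\notin X_1+\dots+X_N$.*

The closest earlier result is due to Brinkop et al. [2, Theorem 3]. They treat sets that are linear images of integer vectors of bounded dimension and norm. Their running time is doubly exponential in $r$ and also depends on these two bounds. They preserve a linear objective exactly, whereas we treat it as one more coordinate. Theorem 1.2 reduces their doubly exponential bound for additive makespan approximation on $r$ unrelated machines to $2^{O(r^2\log^3(r/\epsilon))}poly(|I|)$ (Corollary 3.2).

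Finally, we show that for large multiplicities the error cannot be confined to one item or one bin.

**Theorem 1.3** *Fix an integer $c\ge1$. For instances with at most $2c+1$ item sizes and item multiplicities in binary, it is NP-hard to distinguish the case that all items fit into the bins from the case that every packing omits at least $c$ items.*

**Techniques.** We compare an unknown solution with a rounded LP solution and sort the differences into small cells, as in [2]. The cells that occur often are signed sums of a few basis cells, by the pigeonhole argument used in [6]. The Steinitz lemma, applied as in [7], then provides a reserve of choices in each basis cell that can be switched on or off. Outside a bounded set of exceptional indices, this reserve absorbs all rounding errors, provided that a few linear functions of the fractional solution are nearly integral.

The main difficulty is that the exceptional indices are unknown. Guessing them would put a function of $r$ into the exponent of $N$. Choosing them independently of the fractional solution causes too many conflicts. We use Brouwer's fixed point theorem to construct a short list of fractional solutions such that, whichever indices are deleted, one member of the list has the correct sum on the remaining ones. A dynamic program can then find a substitute for the exceptional set.

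For MKP this gives a packing whose error is small compared with the contents of a bin, but may still consist of many items. An exchange argument based on Dirichlet's approximation theorem reduces it to a fraction of one item. As in [22], one item type serves as a pivot in these exchanges.

**Organization of the paper.** Section 2 proves Theorem 1.2. Section 3 derives Theorem 1.1 and two scheduling results. Section 4 treats multiplicities in binary and proves Theorem 1.3.

## 2 Selecting Vectors with a Given Sum

Let $\Delta\ge2$ be the smallest power of two with $\Delta\ge 7(r+2r\log\Delta)^2/\epsilon$. Then $\log\Delta=O(\log(r/\epsilon))$. We set

$$S=2r\log\Delta,\quad k=r+S,\quad M=\Delta^{2r},\quad \Lambda=M^3,\quad H=2\Lambda\Delta,\quad \beta=\frac1{18k\Lambda\Delta^{S+1}} .$$

In particular $7k^2/\Delta\le\epsilon$. The algorithm has the following steps.

1. Round an LP solution and move it to the origin.
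2. Guess fewer than $S$ basis cells and lift the vectors to dimension $k$.
3. Compute a list of fractional selections.
4. For each member of the list, compute candidates for the exceptional indices by dynamic programming.
5. For each candidate, solve a mixed integer program with $S$ integer variables and round its solution.

A *fractional selection* from polytopes $P_1,\dots,P_N$ is a tuple $(p_j)$ with $p_j\in P_j$. Its *total* is $\sum_j p_j$. We store each $p_j$ as an explicit convex combination. We use three standard facts.

- Given linear optimization oracles for the $P_j$, one can optimize over $P_1\times\dots\times P_N$ under additional explicit linear constraints, and write each component of the solution as a convex combination of vertices, in oracle-polynomial time [11].
- A mixed integer linear program with $q$ integer variables can be solved in time $q^{O(q)}$ times a polynomial in its length [17, 20].
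- (Dirichlet) For $\omega\in\mathbb R^q$ and an integer $Q\ge2$, there is an integer $\nu\in[1,Q^q]$ such that $\nu\omega$ is within $1/Q$ of an integer vector.

**Lemma 2.1 (Shapley–Folkman)** *A fractional selection in dimension $q$ can be changed in polynomial time, keeping its total, so that all but at most $q$ components are single vectors from their convex combinations.*

**Proof:** The coefficients are a nonnegative solution of $N+q$ linear equations. A basic solution has at most $N+q$ positive coefficients, and each component needs at least one. ∎

If $t\notin\sum_j \mathrm{conv}(X_j)$, we stop. Otherwise Lemma 2.1 gives a selection whose sum is within $r$ of $t$. We translate each $X_j$ by its selected vector, and $t$ accordingly. From now on,

$$0\in X_j\subseteq[-1,1]^r\quad\text{for all } j,\qquad \|t\|\le r .$$

### 2.1 Cells and patches

The *cell* of $x\in\mathbb R^r$ is the integer vector $\lfloor\Delta x\rfloor$. Let $b_1,\dots,b_\ell\in\{-\Delta,\dots,\Delta\}^r$ be cells with $0\le\ell<S$. Let $B$ be the $r\times S$ matrix with these columns, padded with zero columns.

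A cell $b$ is *spanned* if $b=Bw$ for some $w\in\{-1,0,1\}^S$ with $w_i=0$ for $i>\ell$. We fix one such $w$ and call it $W(b)$, with $W(0)=0$. If the cell $b$ of $x$ is spanned, the *lift* of $x$ is $(x,W(b))$. Let $P_j\subseteq[-1,1]^k$ be the convex hull of the lifts of vectors of $X_j$. Then $0\in P_j$ and

$$\|u-Bw/\Delta\|\le 1/\Delta\qquad\text{for all }(u,w)\in P_j. \tag{1}$$

We can optimize over $P_j$ with one oracle call per spanned cell.

A *patch* for $B$ consists of a set $J$ of at most $\Lambda$ indices, vectors $x_j\in X_j$ for $j\in J$, and pairwise disjoint sets $J_i^+,J_i^-\subseteq J$ of $k$ indices each, for $i=1,\dots,\ell$. We require:

- for $j\in J_i^+$, the vector $x_j$ lies in cell $b_i$;
- for $j\in J_i^-$, we have $x_j=0$, and $X_j$ contains a vector in cell $b_i$.

**Lemma 2.2** *Suppose that $t\in X_1+\dots+X_N$. Then there are a matrix $B$, a selection $(z'_j)$ with $\|\sum_j z'_j-t\|\le1/\Delta$, and a patch for $B$ with index set $J$ and vectors $(z'_j)_{j\in J}$, such that the cell of $z'_j$ is spanned for every $j\notin J$.*

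**Proof:** Let $(z_j)$ be a selection with sum $t$. Call a cell *frequent* if it contains $z_j$ for at least $14kM$ indices $j$. Let $\{b_1,\dots,b_\ell\}$ be an inclusion-maximal set of frequent cells whose subset sums are pairwise distinct.

Any $S$ of our cells have at most $(2S\Delta+1)^r<\Delta^{2r}=2^S$ subset sums, so $\ell<S$. If we add another frequent cell $b$, two subsets have the same sum, and exactly one of them contains $b$. Hence every frequent cell is spanned.

Extend $z_j$ to $y_j\in[-1,1]^k$, where coordinate $r+i$ is $1$ if $i\le\ell$ and $z_j$ lies in cell $b_i$, and is $0$ otherwise. The Steinitz lemma [10] states that vectors in $\mathbb R^k$ of norm at most $1$ and sum zero can be ordered so that all prefix sums have norm at most $k$. We apply it to the differences between the $y_j$ and their mean, which have norm at most $2$. In the resulting order, for every $a\in[0,1]$, the first $\lfloor aN\rfloor$ vectors have a sum within $2k+1$ of $a\sum_jy_j$.

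Consider the $M+1$ prefixes with $a=0,\frac1{2M},\dots,\frac12$. The first $r$ coordinates of their sums have norm at most $r+2k+1\le3k$, so they lie in at most $(6k\Delta+1)^r\le M$ cells. Two of these prefixes therefore give the same cell. Let $E$ be the segment of indices between them. Then $\|\sum_{j\in E}z_j\|\le1/\Delta$. Put $z'_j=0$ for $j\in E$ and $z'_j=z_j$ otherwise.

Suppose that cell $b_i$ contains $N_i\ge14kM$ of the $z_j$. At least $N_i/(2M)-(4k+2)\ge k$ of their indices lie in $E$, and we take $k$ of them as $J_i^-$. At least $N_i/2-(4k+2)\ge k$ lie outside $E$, and we take $k$ of them as $J_i^+$.

Let $J$ consist of these sets and all $j$ for which the cell of $z_j$ is not frequent. Then $|J|\le 2kS+14kM(2\Delta+1)^r\le16kM^2\le\Lambda$. For $j\notin J$, the vector $z'_j$ is zero or lies in a frequent cell. ∎

### 2.2 A list of fractional selections

The next lemma deals with the unknown set $J$. The length of its list does not depend on $N$.

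**Lemma 2.3** *Let $C\ge k$ and $1/\beta$ be integers. Let $P'_1,\dots,P'_N\subset\mathbb R^k$ be rational polytopes, given by optimization oracles, that contain $0$ and lie in the Euclidean ball of radius $C$ around $0$. In time $(C/\beta)^{O(k)}$ times a polynomial, one can compute a list of $(C/\beta)^{O(k)}$ fractional selections with the following property. For every index set $J$ with $|J|\le C$ and every $q\in\sum_{j\notin J}P'_j$ with $\|q\|_2\le C$, some member $(p_j)$ of the list satisfies*

$$\Big\|\sum_{j\notin J}p_j-q\Big\|_2\le\beta .$$

**Proof:** Let $K=\sum_jP'_j$ and $R=8C^4/\beta$. For each integer point $g\in[-R,R]^k$ we compute a fractional selection $p(g)$ whose total $\sigma$ satisfies

$$\|\sigma\|_2\le2\|g\|_2\qquad\text{and}\qquad\langle g-\sigma,\,v-\sigma\rangle\le1\quad\text{for all }v\in K. \tag{2}$$

We use the method of Frank and Wolfe [8]. Let $D=2NC$, which bounds the diameter of $K$, and start with the zero selection. The oracles find a violating point $v$, with a selection of total $v$, if there is one. In that case we move a fraction $1/D^2$ of the way towards this selection. This decreases $\|g-\sigma\|_2^2$ by at least $1/D^2$. The process stops after at most $D^2\|g\|_2^2$ steps, with $\|g-\sigma\|_2\le\|g\|_2$. So (2) holds.

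Define $p(y)$ for all $y\in[-R,R]^k$ by multilinear interpolation in each unit cube. This is a fractional selection that depends continuously on $y$. The list consists of the $p(y)$ for which all coordinates of $y$ are multiples of $\beta/(12k^2R)$.

Now fix $J$ and $q$, and put $f(y)=\sum_{j\notin J}p_j(y)-q$. For an integer point $g$, the vector $v=q+\sum_{j\in J}p_j(g)$ belongs to $K$. It satisfies $\|v\|_2\le2C^2$ and $\sigma-v=f(g)$. By (2),

$$\langle g,f(g)\rangle\ \ge\ \langle\sigma,f(g)\rangle-1\ =\ \|f(g)\|_2^2+\langle v,f(g)\rangle-1 .$$

If $g$ is a corner of a unit cube containing $y$, then $\|y-g\|_2\le\sqrt k\le C^2$, and therefore

$$\langle y,f(g)\rangle\ \ge\ \|f(g)\|_2^2-3C^2\|f(g)\|_2-1\ \ge\ -4C^4 .$$

Since $f(y)$ is a convex combination of the values at these corners, $\langle y,f(y)\rangle\ge-4C^4$.

The continuous map $F(y)=f(y)+\beta y/(2R)$ thus satisfies $\langle y,F(y)\rangle\ge0$ on the sphere $\|y\|_2=R$. It has a zero $y_0$ in the ball of radius $R$. Otherwise $y\mapsto-RF(y)/\|F(y)\|_2$ would have a fixed point by Brouwer's theorem, and this point would lie on the sphere and satisfy $\langle y,F(y)\rangle<0$. We conclude that $\|f(y_0)\|_2\le\beta/2$.

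At integer points, $\|f(g)\|_2\le2\sqrt kR+2C^2\le3kR$. So $f$ is $6kR$-Lipschitz in each coordinate. Moving $y_0$ to the nearest point used in the list changes $f$ by at most $\beta/2$. ∎

We cannot apply the lemma to the $P_j$ directly, since the last $S$ coordinates of the relevant total may be as large as $N$. We first change coordinates. Let

$$G=\Big\{(u,w)\in\sum_jP_j:\ \|u\|\le2\Lambda\Big\}.$$

Awerbuch and Kleinberg [1] showed the following. For a compact set that spans $\mathbb R^k$, polynomially many linear optimizations suffice to find a basis $v_1,\dots,v_k$ in the set such that all points of the set have coordinates in $[-2,2]$ in this basis.

We apply this to the union of $G$ and the $k$ unit vectors. Let $T$ map a vector to its coordinates in the basis obtained. Then

$$\|Tq\|\le2\quad\text{for }q\in G,\qquad\|Tv\|\le2k\quad\text{for }v\in[-1,1]^k. \tag{3}$$

Let $I_G=\{i:v_i\in G\}$. For $i\in I_G$ we compute a fractional selection $p^{(i)}$ with total $v_i$. The other $v_i$ are distinct unit vectors.

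We apply Lemma 2.3 to $P'_j=TP_j$ with $C=2k^2\Lambda$ and map the result back by $T^{-1}$. This gives a list $\mathcal L$ of fractional selections from $P_1,\dots,P_N$.

### 2.3 Selection of the patch

Fix $p\in\mathcal L$. The *signature* of a patch is the pair

$$\Big(\sum_{j\in J}\lfloor Hx_j\rfloor,\ \sum_{j\in J}\lfloor Hp_j\rfloor\Big).$$

If two patches have the same signature, their sums $\sum_{j\in J}x_j$ differ by at most $\Lambda/H=1/(2\Delta)$, and so do their sums $\sum_{j\in J}p_j$.

**Lemma 2.4** *One patch for each signature that occurs can be computed in time $\Lambda^{O(k)}poly(N,\varphi)$.*

**Proof:** For each $j$ and each value of $\lfloor Hx\rfloor$ attained on $X_j$, the oracle gives a representative. Since $\Delta$ divides $H$, this value determines the cell of $x$.

We go through the indices in order. Each index stays outside $J$, or enters $J$ with a representative and possibly also enters the appropriate set $J_i^+$, or enters an admissible set $J_i^-$ with the vector $0$. A state records $|J|$, all cardinalities $|J_i^\pm|$ and the two partial sums. There are at most $(\Lambda+1)(k+1)^{2S}(2\Lambda H+1)^{r+k}$ states, and we store one way of reaching each. ∎

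For each computed patch, with index set $J'$ and vectors $x_j$, we solve the following program. Its variables are $\alpha_0\ge0$, $\alpha_i\ge0$ for $i\in I_G$, and $w\in\mathbb Z^S$.

$$
\begin{aligned}
&\alpha_0+\sum_{i\in I_G}\alpha_i\le1,\qquad (u,w')=\sum_{j\notin J'}\Big(\alpha_0p_j+\sum_{i\in I_G}\alpha_ip^{(i)}_j\Big),\\
&\Big\|u+\sum_{j\in J'}x_j-t\Big\|\le3/\Delta,\qquad\|w'-w\|\le2/\Delta .
\end{aligned}\tag{MILP}
$$

**Lemma 2.5** *If $t\in X_1+\dots+X_N$, then (MILP) is feasible for some $B$, some $p\in\mathcal L$ and some computed patch.*

**Proof:** Take $B$, $(z'_j)$ and $J$ from Lemma 2.2. Let $q^*=(u^*,w^*)$ be the sum of the lifts of the $z'_j$ with $j\notin J$. Then $w^*$ is integral and $\|u^*\|\le r+1+\Lambda\le2\Lambda$. Since every $P_j$ contains $0$, we have $q^*\in G$.

By (3) and Lemma 2.3, there is a $p\in\mathcal L$ with

$$\sum_{j\notin J}p_j=q^*+\sum_{i=1}^k\gamma_iv_i,\qquad|\gamma_i|\le\beta .$$

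Let $J'$ and $(x_j)$ belong to the computed patch that has the same signature as the patch of Lemma 2.2.

Put $\xi=\sum_{i\in I_G}v_i-2kq^*$. Its first $r$ coordinates have norm at most $6k\Lambda$. By Dirichlet's theorem there is a number $\rho=\nu\beta$ with $1\le\nu\le\Delta^S$ such that the last $S$ coordinates of $\rho\xi$ are within $1/\Delta$ of an integer vector $w''$. By the choice of $\beta$ we have $9k\Lambda\rho\le1/(2\Delta)$. Set

$$\alpha_0=1-2k\rho,\qquad\alpha_i=\rho-\alpha_0\gamma_i\quad(i\in I_G),\qquad w=w^*+w'' .$$

Then $\alpha_0\in[0,1]$ and $0\le\alpha_i\le2\rho$, so the coefficients are nonnegative and sum to at most $1$. Moreover $(u,w')=q^*+\rho\xi+e$, where

$$e=\alpha_0\Big(\sum_{j\in J}p_j-\sum_{j\in J'}p_j\Big)+\alpha_0\sum_{i\notin I_G}\gamma_iv_i-\sum_{i\in I_G}\alpha_i\sum_{j\in J'}p_j^{(i)} .$$

We have $\|e\|\le1/(2\Delta)+\beta+2k\Lambda\rho\le1/(2\Delta)+3k\Lambda\rho$. It follows that $\|w'-w\|\le2/\Delta$ and $\|u-u^*\|\le6k\Lambda\rho+\|e\|\le1/\Delta$.

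Finally, $\sum_{j\in J'}x_j$ is within $1/(2\Delta)$ of $\sum_{j\in J}z'_j$, and $u^*+\sum_{j\in J}z'_j$ is within $1/\Delta$ of $t$. This gives the remaining constraint. ∎

### 2.4 Rounding strategy

**Lemma 2.6** *From any solution of (MILP) one can compute a selection whose sum is within $\epsilon$ of $t$.*

**Proof:** For $j\notin J'$, the vector $\alpha_0p_j+\sum_i\alpha_ip_j^{(i)}$ lies in $P_j$. By Lemma 2.1 we can replace these vectors, keeping their total $(u,w')$, so that all but at most $k$ of them are lifts. We replace the exceptions by $0$. Let $(u^\circ,w^\circ)$ be the sum of the removed vectors. Then $\|w^\circ\|\le k$, and $\|u^\circ-Bw^\circ/\Delta\|\le k/\Delta$ by (1).

The vector $w'-w^\circ$ is integral, so $h=w-(w'-w^\circ)$ is integral too. Since $\|h-w^\circ\|\le2/\Delta<1$, we have $\|h\|\le k$, and $h_i=0$ for $i>\ell$.

We now use the reserve in the patch. If $h_i>0$, we switch $h_i$ indices of $J_i^-$ from $0$ to a vector in cell $b_i$. If $h_i<0$, we switch $|h_i|$ indices of $J_i^+$ to $0$. These switches change the sum by a vector within $Sk/\Delta$ of $Bh/\Delta$. The entries of $B/\Delta$ lie in $[-1,1]$, so $\|Bh/\Delta-u^\circ\|\le(2S+k)/\Delta$.

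The sum of the resulting selection differs from $t$ by at most

$$(3+Sk+2S+k)/\Delta\le7k^2/\Delta\le\epsilon. \qquad ∎$$

**Proof of Theorem 1.2:** We try all $B$, all $p\in\mathcal L$ and all computed patches. If some program is feasible, we apply Lemma 2.6. Otherwise $t\notin X_1+\dots+X_N$ by Lemma 2.5.

There are $\Delta^{O(rS)}$ matrices $B$. Since $\log(C/\beta)=O(S\log\Delta)$, each list has $2^{O(kS\log\Delta)}$ members. Each member gives $\Lambda^{O(k)}$ patches, and each program has $S$ integer variables. As $k=O(S)=O(r\log\Delta)$, the total time is $2^{O(r^2\log^3\Delta)}poly(N,\varphi)$. ∎

## 3 Instances of MKP with Few Item Sizes

We scale sizes and profits so that $s_{\max}=p_{\max}=1$. Let $s_1,\dots,s_d$ be the sizes; an item of size $s_i$ has *type* $i$. Put $Q=\lceil2d/\epsilon\rceil$ and $\delta=1/(4dQ)$. The algorithm has the following steps.

1. Add dummy items so that some optimum packing nearly fills every bin.
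2. Guess the optimum profit up to $\delta$. For each type, guess up to a factor $2$ the largest number of its items in one bin.
3. Use Theorem 1.2 to select items and a configuration for each bin.
4. Remove the mismatch between the items and the configurations.

### 3.1 Selection of items and configurations

We may reduce each capacity to at most $n$ without changing $OPT$. We then add $mn$ dummy items of size $1$ and profit $0$. Now there is an optimum packing in which each bin $j$ has load in $(c_j-1,c_j]$. We fix such a packing.

We guess the types that it does not use and delete them; if none remains, the empty set is a solution. For every remaining type $i$ we guess the power of two $U_i\ge1$ such that the largest number of items of type $i$ in one bin lies in $[U_i,2U_i)$. We also guess $P=\delta\lceil OPT/\delta\rceil$.

With $n'=n(m+1)$, the number of guesses is at most $(2+\log n')^d(n/\delta+2)$. This is $2^{O(d^2)}poly(n')/\delta$, because $dx\le d^2+x^2$ and $x^2=O(\log n')$ for $x=\log(2+\log n')$.

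A *marked configuration* for bin $j$ is a pair $(y,\mu)\in\mathbb Z^d\times\{0,1\}^d$ with

$$U_i\mu_i\le y_i\le2U_i\quad\text{for all }i,\qquad c_j-1<\sum_is_iy_i\le c_j .$$

It provides $y_i$ *slots* of type $i$. A mark $\mu_i=1$ certifies that there are at least $U_i$ of them. We define the following sets in dimension $r\le2d+2$, writing $\mathbf e_i$ for a unit vector.

- For bin $j$: the vectors $\big((y_i/(2U_i))_i,\ \mu,\ \sum_is_iy_i,\ 0\big)$ of its marked configurations.
- For an item $a$ of type $i$: the vector $0$ and the vector $\big(-\mathbf e_i/(2U_i),\ 0,\ -s_i,\ profit(a)\big)$. The second one means that $a$ is selected.
- One slack set: the vectors $(0,0,0,x)$, where $x\in[0,\delta]$ is a multiple of $1/D$ and $D$ is a common denominator of $\delta$ and the profits.

Each set has diameter at most $1$. For a bin, a call of the box oracle is an integer program with at most $2d$ variables. For the other sets it is trivial. We discard a guess if one of the sets is empty.

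The target is $t=(0,\mathbf 1,0,P)$. For the correct guess, the fixed packing attains $t$ exactly when we mark one suitable bin for each type.

We apply Theorem 1.2 with accuracy $\delta$ to every guess. Among the successful runs we keep one whose set $\mathcal A'$ of selected items has the largest profit. Since $\log(r/\delta)=O(\log(d/\epsilon))$, this takes the time stated in Theorem 1.1. Let $e_i$ be the number of selected items of type $i$ minus the total number of slots of type $i$.

**Lemma 3.1** *The profit of $\mathcal A'$ is at least $OPT-2\delta$. Moreover $|\sum_is_ie_i|\le\delta$, and for every type $i$ we have $|e_i|\le2\delta U_i$ and some bin $j_i$ has at least $U_i$ slots of type $i$.*

**Proof:** The run with the correct guess succeeds. Its last coordinate shows that its profit is at least $P-2\delta\ge OPT-2\delta$. The other claims hold for every successful run. The bounds on the $e_i$ are read off from the corresponding coordinates. The number of marks of type $i$ is an integer within $\delta$ of $1$, so it equals $1$. ∎

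This already proves part (b) of Theorem 1.1. We put the selected items into slots of their type as far as possible. Since $s_iU_i\le c_{j_i}$, the remaining items have total size at most $\sum_i2\delta s_iU_i\le2d\delta\,c_{\max}\le\epsilon c_{\max}$. The profit bound holds since $2\delta\le\epsilon$. Dummy items are deleted at the end.

### 3.2 Exchange strategy

For part (a) we change the slots until they match the selected items exactly.

**Lemma 3.2** *The slots in the bins $j_1,\dots,j_d$ can be changed so that there is exactly one slot for each selected item and the total overload is at most $\epsilon$.*

**Proof:** Let $h$ be a type that maximizes $s_iU_i$.

*Step A.* Consider each type $i\ne h$ with $e_i<0$. By Dirichlet's theorem there are integers $\nu_i\in[1,Q]$ and $g_i\ge0$ such that $a_i=\nu_i|e_i|$ satisfies

$$|a_is_i/s_h-g_i|\le1/Q .$$

In bin $j_i$ we replace $a_i$ slots of type $i$ by $g_i$ slots of type $h$. This is possible because $a_i\le2Q\delta U_i=U_i/(2d)$. The load of the bin changes by at most $s_h/Q\le1/Q$. For the types $i\ne h$ with $e_i\ge0$ we put $a_i=g_i=0$.

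*Step B.* In bin $j_h$ we add $e_i+a_i\ge0$ slots of each type $i\ne h$, and we change the number of slots of type $h$ by $e_h-\sum_{i\ne h}g_i$.

To see that this is possible, note that $g_i$ is an integer within $1/2$ of $a_is_i/s_h$. Hence

$$g_i\le\frac{2a_is_i}{s_h}\le\frac{U_is_i}{d\,s_h}\le\frac{U_h}d .$$

Also $|e_h|\le U_h/d$. So at most $U_h$ slots of type $h$ are removed. Slots of each type are removed at most once in the two steps, so it does not matter if some of the bins $j_i$ coincide.

For every type $i$, the total number of slots has changed by exactly $e_i$, as required. The total load has therefore changed by $\sum_is_ie_i$. It follows that Step B changes the load of bin $j_h$ by at most $\delta+(d-1)/Q$. No bin was overloaded before, so the total overload is at most $2(d-1)/Q+\delta\le2d/Q\le\epsilon$. ∎

At most $d$ bins were changed. This completes the proof of Theorem 1.1.

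### 3.3 Applications to scheduling

In scheduling with fixed jobs, some jobs have a prescribed machine and start time. The others are scheduled without preemption on identical machines, and the latest completion time of all jobs is minimized. When the number of machines is part of the input, the best possible ratio in polynomial time is $3/2$ unless P = NP [5, 23].

**Corollary 3.1** *If the jobs that are not fixed have $d$ distinct processing times, a $(1+\epsilon)$-approximate schedule can be computed in time $2^{O(d^2\log^3(d/\epsilon))}poly(|I|)$, for any number of machines.*

**Proof:** Let $L_0$ be the maximum of all processing times and all completion times of fixed jobs. With $n$ jobs, the optimum makespan $L^*$ lies in $[L_0,(n+1)L_0]$. We try $L=L_0(1+i\epsilon/3)$ for $i=0,1,\dots$. The idle intervals within $[0,L]$ are the bins, and the free jobs are items of unit profit.

For some $L\le(1+\epsilon/3)L^*$, Theorem 1.1(b) with accuracy $\epsilon/3$ packs all jobs. We run the jobs of the additional bin on one machine after time $L$. The makespan is at most $(1+\epsilon/3)^2L^*\le(1+\epsilon)L^*$. ∎

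**Corollary 3.2** *On $r$ unrelated machines with largest processing time $\tau_{\max}$, a schedule whose makespan exceeds the optimum by at most $\epsilon\tau_{\max}$ can be computed in time $2^{O(r^2\log^3(r/\epsilon))}poly(|I|)$.*

**Proof:** Scale so that $\tau_{\max}=1$. Job $j$ gives the set $\{\tau_{ij}\mathbf e_i:1\le i\le r\}$. For the idle time we add $n+1$ copies of $[0,1]^r\cap\frac1D\mathbb Z^r$, where $D$ is a common denominator of $\epsilon/2$ and the $\tau_{ij}$. We apply Theorem 1.2 with accuracy $\epsilon/2$ to the targets $L\mathbf 1$, for increasing multiples $L$ of $\epsilon/2$. The first $L$ that is at least the optimum gives an attainable target, and a successful run gives makespan at most $L+\epsilon/2$. ∎

## 4 Instances with Large Multiplicities

In this section the bins are listed individually, the number $n_i$ of items of type $i$ is written in binary, and the task is to pack all items.

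**Corollary 4.1** *For fixed $d$ and $\epsilon$, if all items fit, one can compute in polynomial time an assignment of all items with total overload at most $\epsilon s_{\max}$ and at most $d$ overloaded bins.*

**Proof:** We follow Section 3. The fixed packing leaves less than $m$ units of space, so there are at most $m+1$ possibilities for its number of dummy items. We guess this number and include it in the $n_i$. We omit the item sets, the slack set and the profit coordinate, and use the target $\big((n_i/(2U_i))_i,\mathbf 1,\sum_is_in_i\big)$. There are $|I|^{O(d)}$ guesses for the $U_i$. Lemma 3.2 applies without change. ∎

**Proof of Theorem 1.3:** We reduce from the following NP-complete version of Partition [9]. Given positive integers $a_1,\dots,a_{2k}$ with sum $2A$, is there a set $F$ of $k$ indices with $\sum_{j\in F}a_j=A$? Put

$$M=6A,\quad b_j=M-3a_j,\quad K_j=a_j+b_j,\quad\Gamma=5ckM,\quad Z=2c\,\Gamma^cM .$$

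The item sizes are $Z+\rho$ for $\rho=0,\dots,2c$, and we call $\rho$ the *excess* of the item. For each *level* $g=0,\dots,c-1$ we create

- bins $(g,j)$ of capacity $\Gamma^g\big(K_j(Z+2g)+b_j\big)$, for $j=1,\dots,2k$;
- $\Gamma^gA$ items of excess $2g$;
- $\Gamma^g(kM-3A)$ items of excess $2g+1$;
- $\Gamma^g(kM-2A)-k$ items of excess $2c$.

Since $\sum_jK_j=2(kM-2A)$, level $g$ contributes $\Gamma^g\sum_jK_j-k$ items. By the choice of $Z$, bin $(g,j)$ can hold any $\Gamma^gK_j-1$ items, and it never holds more than $\Gamma^gK_j$. We call it *full* if it holds exactly $\Gamma^gK_j$ items.

Suppose that $F$ exists. For $j\in F$, we fill bin $(g,j)$ with $\Gamma^ga_j$ items of excess $2g$ and $\Gamma^gb_j$ items of excess $2g+1$. For $j\notin F$, it receives $\Gamma^gK_j-1$ items of excess $2c$. This packs all items.

Conversely, suppose that some packing omits fewer than $c$ items. By counting, some level $g$ has at least $k$ full bins. Let $F$ index $k$ of them. The items in a full bin $(g,j)$ have total excess at most $\Gamma^g(2gK_j+b_j)$.

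Give an item of excess $\rho$ the two weights

$$\omega_1=\max(0,\,2g+1-\rho),\qquad\omega_2=\max(0,\,2g+2-\rho).$$

A full bin $(g,j)$ then has $\omega_1$-weight at least $\Gamma^g(K_j-b_j)=\Gamma^ga_j$. Its $\omega_2$-weight is at least $\Gamma^g(2K_j-b_j)=\Gamma^g(M-a_j)$.

The items of excess $2g$ or $2g+1$ have total $\omega_1$-weight $\Gamma^gA$ and total $\omega_2$-weight $\Gamma^g(kM-A)$. Items of larger excess have weight $0$. There are at most $2kM\Gamma^{g-1}$ items of smaller excess, each of weight at most $2c$, so they contribute less than $\Gamma^g$ to either total. Dividing by $\Gamma^g$, we obtain

$$\sum_{j\in F}a_j<A+1\qquad\text{and}\qquad kM-\sum_{j\in F}a_j<kM-A+1 .$$

Hence $\sum_{j\in F}a_j=A$. ∎

For $c=1$ this shows that exact packing is NP-hard with three sizes, compared with six in [19]. In our construction every item has size at least $s_{\max}/2$. So an overload of at most $s_{\max}/2$ in a bin can be removed by deleting one item. Unless P = NP, the bound of $d$ overloaded bins in Corollary 4.1 therefore cannot be lowered below $\lfloor(d-1)/2\rfloor$, for any $d\ge3$ and $\epsilon\le1/2$.

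## 5 Remark

The running time in Theorem 1.1 cannot be replaced by $f(d)\,poly(|I|,1/\epsilon)$ unless FPT = W[1]. For integer data and unit profits, part (a) with $\epsilon=1/(2s_{\max})$ decides exactly whether all items fit, and this is W[1]-hard for polynomially bounded $s_{\max}$ [19].

We do not claim that the quadratic dependence on $d$ in the exponent is necessary. Our algorithms need few distinct sizes, and they do not improve the running time of [12] for general instances. We leave open whether the profit loss $\epsilon p_{\max}$ can be removed for arbitrary profits within the same time bound.
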